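# A strict hierarchy and randomness lower bounds for one-shot multi-sender decoupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Nema and Sen extended Dupuis' decoupling theorem to $k$ senders who draw independent unitaries from the Haar measure or from 2-designs. We study how far this assumption can be relaxed. For one sender of dimension $d$, and for the product instances arising in multiple access coding, $d^2\,\mathrm{polylog}\,d$ unitaries per sender suffice. We prove three obstructions for the general theorem.

First, for every fixed $k\ge2$ and $\epsilon>0$ we construct $k$ ensembles, any $k-1$ of which satisfy the decoupling inequality with a constant independent of $d$. All $k$ together have error at least $2-\epsilon$ on an instance where every entropic condition holds with $\Omega_k(\log d)$ bits to spare.

Second, take any ensemble of $N$ unitaries that satisfies the single sender inequality and whose average Choi state is at most twice the maximally mixed state. With a suitable partner that also satisfies the single sender inequality, it loses a factor $\Omega(d^4/(N\log d))$ in squared error. This is tight up to $O(\log^2d)$ for $d^2\log^7d\le N\le d^4$.

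These two results use rescaled projections, which are completely positive but not trace preserving. The third uses a trace preserving channel: $\Theta(d^2)$ senders sampling from a common ensemble need $\Omega(d^3)$ unitaries to match the second moment bound obeyed by 2-designs.

## 1 Introduction

A decoupling theorem says that a random unitary followed by a noisy map removes correlations with a reference system. Uhlmann's theorem then supplies a decoder, which makes such theorems a standard route to quantum codes. In Dupuis' single sender theorem [2] the error is governed by a sum of two conditional entropies, one of the input state $\rho$ and one of the Choi state $\omega$ of the map $\mathcal T$.

Chakraborty, Nema and Sen [1], following Dutil [3], proved a version for $k$ senders acting independently. They used it to build a simultaneous decoder for the quantum multiple access channel (QMAC). There is now one entropic sum $\Delta_S$ for every nonempty set $S$ of senders. We work with the following form of their inequality:

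$$
\mathbb E\,\big\|\mathcal T(U\rho U^\dagger)-\omega^E\otimes\rho^R\big\|_1^2\ \le\sum_{\emptyset\ne S\subseteq[k]}C^{|S|}\,2^{-\Delta_S},\qquad U=U_1\otimes\dots\otimes U_k. \tag{1}
$$

It holds for independent 2-designs with $C=4/3$. The additive term and the factor $2^k$ of [1] are removed by the telescoping expansion of Colomer and Winter [4] and of Cheng, Gao and Berta [5]. That expansion also gives smooth versions [4, 6] without simultaneous smoothing, whose general form Collins has since refuted [7].

Our subject is the assumption on the unitaries. A 2-design in dimension $d$ has $\Omega(d^4)$ elements [10]. A single sender can use approximate designs [8], random diagonal unitaries [9], or the weak designs of Lancien and Majenz [11], which have only $d^2\,\mathrm{polylog}\,d$ elements. Seed lower bounds for one sender and the partial trace appear in [12]. The weakest conceivable assumption for (1) is that each sender's ensemble satisfies Dupuis' theorem on its own. We first observe that this is enough for the QMAC applications in [1], where either the state or the map is a tensor product.

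Our main result is that it is not enough in general, and that neither is the theorem for any smaller number of senders (Theorem 4.4). For every $k\geq2$ there are $k$ exact 1-designs such that any $k-1$ of them satisfy (1) with $C=2^{O(k)}/\epsilon$. Together they have error at least $2-\epsilon$ on an instance with all $\Delta_S=\Omega_k(\log d)$.

We also prove two lower bounds on the number of unitaries.

- For two senders, we determine up to logarithms the loss suffered by the best ensemble of $N$ unitaries against its worst partner, when both satisfy the single sender inequality (Theorem 4.2). Under a mild first moment condition the loss is $d^4/N$. A bounded loss therefore needs essentially the size of a 2-design.
- If all senders use the same ensemble, and (1) is to hold with a fixed $C$ for every $k$, the ensemble needs $\Omega(d^3)$ elements (Theorem 5.1). Smaller ensembles have nearly maximal error on one explicit state and channel.

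We know of no earlier bound separating the randomness needed by several senders from that needed by one. The closest idea is Hayden and Winter's pairing of a random channel with its complex conjugate to violate multiplicativity of output norms [13], and we use such a pairing too. A violation of multiplicativity concerns only a second moment, which may be dominated by rare events. Our constructions produce a failure in expected trace distance, and postpone it until the last sender joins.

The results have some restrictions. Theorems 4.2 and 4.4 use maps whose Choi operator has unit trace but which are not trace preserving, as do the coding arguments of [1, 2]. Theorem 5.1 uses a trace preserving map but order $d^2$ senders. In that regime (1) is informative, while the bounds as printed in [1, 4] are vacuous.

### 1.1 Organisation of the Paper

- Section 2 fixes notation and collects standard facts.
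- Section 3 reduces (1) to a property of quadratic forms and treats product instances.
- Section 4 proves the trade-off for two senders and then the hierarchy.
- Section 5 proves the lower bound for trace preserving channels.
- Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Notation

We write $\mathcal M_d$ for the $d\times d$ matrices with the Hilbert–Schmidt norm $\|\cdot\|_2$, and $\|\cdot\|$ for the operator norm or the Euclidean norm. The standard maximally entangled state is $\Phi_d$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A *form* is a positive semidefinite Hermitian form on a tensor product of a left and a right Hilbert space. For a form $\mathsf K$ put

$$h(\mathsf K):=\max\{\mathsf K(X\otimes Y):\|X\|_2=\|Y\|_2=1\}.$$

In a tensor product of forms, the left spaces are grouped together, and so are the right spaces. The function $h$ is monotone and subadditive, and tensoring with a form preserves inequalities between forms. Let $\mathsf I(Z):=\|Z\|_2^2$. For all forms $\mathsf K,\mathsf F$ and linear maps $\Psi$,

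$$
h(\mathsf I\otimes\mathsf F)=h(\mathsf F),\qquad h\big((\mathsf K\circ(\Psi\otimes\Psi))\otimes\mathsf F\big)\le\|\Psi\|^4\,h(\mathsf K\otimes\mathsf F). \tag{2}
$$

The first identity follows by expanding in orthonormal bases of the two spaces of $\mathsf I$, and the second is immediate. The partial trace $\operatorname{Tr}_c$ over a factor $\mathbb C^c$ has $\|\operatorname{Tr}_c\|^4=c^2$.

A random vector $v\in\mathbb C^q\otimes\mathbb C^q$ is *isotropic* if $\mathbb E|v\rangle\langle v|=I$. Any random $v$ defines a form on $\mathcal M_q\otimes\mathcal M_q$,

$$\mathsf K_v(Z):=\mathbb E\,\big|\langle v|Z|v\rangle-\operatorname{Tr}Z\big|^2 .$$

The *Choi vector* of $U\in\mathbb U(d)$ is $u:=\sqrt d\sum_a|a\rangle\otimes U|a\rangle$. It satisfies $\|u\|^2=d^2$ and $\langle u|X\otimes Y|u\rangle=d\operatorname{Tr}[YUX^TU^\dagger]$. In particular,

$$\langle u|Z|u\rangle=\operatorname{Tr}Z\quad\text{if } Z=X\otimes I\text{ or }Z=I\otimes Y. \tag{3}$$

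An *ensemble* $\nu$ is a probability distribution on $\mathbb U(d)$, $d\geq2$, and we write $\mathsf K_\nu:=\mathsf K_u$. It is a 1-design exactly when $u$ is isotropic. For a 2-design, Schur orthogonality on the traceless matrices gives $\mathsf K_\nu\le\frac{d^2}{d^2-1}\mathsf I\le\frac43\mathsf I$.

### 2.2 Entropic Quantities

We use the conditional 2-entropy of [1] without truncation:

$$H_2(A|R)_\rho:=-\log\|\tilde\rho\|_2^2,\qquad\tilde\rho:=(\rho^R)^{-1/4}\rho^{AR}(\rho^R)^{-1/4}.$$

**Definition 2.1.** An *instance* consists of a state $\rho^{A_1\dots A_kR}$ and a completely positive map $\mathcal T^{A_1\dots A_k\to E}$ whose Choi operator $\omega^{A_1'\dots A_k'E}=(\mathrm{id}\otimes\mathcal T)(\Phi)$ has unit trace. We put

$$\Delta_S:=H_2(A_S|R)_\rho+H_2(A'_S|E)_\omega,\qquad \mathrm{err}:=\|\mathcal T(U\rho U^\dagger)-\omega^E\otimes\rho^R\|_1 .$$

**Definition 2.2.** Let $C\ge1$. A tuple $(\nu_1,\dots,\nu_k)$ is *$C$-decoupling* if (1) holds for every instance when the $U_i\sim\nu_i$ are independent. For $k=1$ this defines a $C$-decoupling ensemble.

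Two states $X,Y$ on $A=A_1\dots A_k$ define a *scalar instance*, in which $R$ and $E$ are trivial, $\rho=X^T$ and $\mathcal T(\sigma)=|A|\operatorname{Tr}[Y\sigma]$. With $u=\bigotimes_iu_i$, and superscripts denoting marginals,

$$\mathrm{err}=\big|\langle u|X\otimes Y|u\rangle-1\big|,\qquad2^{-\Delta_S}=\|X^S\|_2^2\,\|Y^S\|_2^2. \tag{4}$$

### 2.3 Useful Facts

**Fact 2.3** [2]. If $\sigma$ is a state and $Z$ is Hermitian and supported on $\operatorname{supp}\sigma$, then $\|Z\|_1\le\|\sigma^{-1/4}Z\sigma^{-1/4}\|_2$.

**Fact 2.4** [14]. Let $f$ be a function of independent Haar unitaries in $\mathbb U(n)$, with the Hilbert–Schmidt metric. If $f$ is smooth, $\operatorname{Var}f\le O(1/n)\,\mathbb E\|\nabla f\|^2$. If $f$ is $\lambda$-Lipschitz, $\mathbb P(|f-\mathbb Ef|\ge t)\le4e^{-\Omega(nt^2/\lambda^2)}$.

**Fact 2.5** [15].

(a) For Hermitian $H_s\in\mathcal M_n$ with $\sum_sH_s^2\le\sigma^2I$ and independent uniform signs $\xi_s$, we have $\mathbb P(\|\sum_s\xi_sH_s\|\ge t)\le2ne^{-t^2/2\sigma^2}$.

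(b) Let $Q$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $r$, with $\|\mathbb EQ\|\le\mu$. Then $\mathbb P(\|Q\|\ge t\mu)\le n(e^{t-1}/t^t)^{\mu/r}$ for $t\ge1$.

**Fact 2.6** [11, Proposition 3.8]. Let $U_1,\dots,U_N\in\mathbb U(d)$ be independent Haar unitaries, with $N$ at least a sufficiently large constant times $d^2\log^6d$. With probability at least $1/2$, all traceless $X$ and all $Y$ satisfy

$$\frac1N\sum_s\big|\operatorname{Tr}[YU_sXU_s^\dagger]\big|^2\le\frac{2}{d^2}\|X\|_2^2\|Y\|_2^2 .$$

By (3), the uniform ensemble on these unitaries then has $h(\mathsf K_\nu)\le2$.

**Fact 2.7** (cf. [16]). Let $\Gamma_a\in\mathcal M_q$ be independent matrices with independent standard complex Gaussian entries. If $B_a\in\mathcal M_r$ and $r\le e^q$, then

$$\mathbb E\Big\|\sum_a\Gamma_a\otimes B_a\Big\|\le O(\sqrt q)\Big(\sum_a\|B_a\|^2\Big)^{1/2}.$$

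To see this, call the sum $Q$. Every pairing in Wick's formula has nonnegative weight, so $\mathbb E\operatorname{Tr}(QQ^\dagger)^q\le r(\sum_a\|B_a\|^2)^q\,\mathbb E\operatorname{Tr}(\Gamma_1\Gamma_1^\dagger)^q$. The last factor is $O(q)^q$.

**Fact 2.8.** If $\phi$ is a vector of independent uniform complex phases, then $\langle\phi|Z|\phi\rangle$ has mean $\operatorname{Tr}Z$ and variance $\sum_{a\ne b}|Z_{ab}|^2$.

## 3 Decoupling for the QMAC using the Single Sender Theorem

The next lemma is the telescoping argument of [4, 5], written for arbitrary ensembles.

**Lemma 3.1.** Put $h_S:=h(\bigotimes_{i\in S}\mathsf K_{\nu_i})$. For every instance,

$$(\mathbb E\,\mathrm{err}^2)^{1/2}\le\sum_{S\ne\emptyset}\big(h_S\,2^{-\Delta_S}\big)^{1/2}.$$

If all $\nu_i$ are 1-designs, then $\mathbb E\,\mathrm{err}^2\le\sum_{S\ne\emptyset}h_S\,2^{-\Delta_S}$.

**Proof.** Expand $\tilde\rho=\sum_\alpha X_\alpha^T\otimes r_\alpha$ and $\tilde\omega=\sum_\beta Y_\beta^T\otimes e_\beta$ in orthonormal operator bases of $R$ and $E$. Let $\Theta_i:=|u_i\rangle\langle u_i|-I$. Fact 2.3 with $\sigma=\omega^E\otimes\rho^R$ gives

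$$
\mathrm{err}^2\le\sum_{\alpha,\beta}\big|\langle u|X_\alpha\otimes Y_\beta|u\rangle-\operatorname{Tr}[X_\alpha\otimes Y_\beta]\big|^2
=\sum_{\alpha,\beta}\Big|\sum_{S\ne\emptyset}\operatorname{Tr}\Big[\Big(\bigotimes_{i\in S}\Theta_i\Big)(X_\alpha^S\otimes Y_\beta^S)\Big]\Big|^2. \tag{5}
$$

By independence, the term indexed by $(\alpha,\beta,S)$ has second moment $(\bigotimes_{i\in S}\mathsf K_{\nu_i})(X_\alpha^S\otimes Y_\beta^S)$. Summing over $\alpha,\beta$ gives at most $h_S2^{-\Delta_S}$. The first claim follows from the triangle inequality. For 1-designs $\mathbb E\Theta_i=0$, so terms with different $S$ are uncorrelated. $\square$

In particular, 2-designs satisfy (1) with $C=4/3$. Product instances need much less. For product maps, the following is close to the tensorisation lemma of [4].

**Corollary 3.2.** Suppose each $\nu_i$ is $C$-decoupling on its own. Then $h(\mathsf K_{\nu_i})\le16C$. If $\rho=\bigotimes_i\rho^{A_iR_i}$ or $\mathcal T=\bigotimes_i\mathcal T_i^{A_i\to E_i}$, then Lemma 3.1 holds with $h_S$ replaced by $(16C)^{|S|}$. If $\mathcal T$ is a product of trace preserving maps, then (1) holds with constant $16C$.

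**Proof.** By (4), $\mathsf K_{\nu_i}(X\otimes Y)\le C\|X\|_2^2\|Y\|_2^2$ for positive $X,Y$. Any matrix $X$ equals $\sum_{j=0}^3\mathrm i^jX_j$ with $X_j\ge0$ and $\sum_j\|X_j\|_2\le2\|X\|_2$. Hence $h(\mathsf K_{\nu_i})\le16C$.

If $\rho$ is a product, choose a product basis $r_\alpha$. Then each $X_\alpha^S$ is a product $\bigotimes_iX_i$. The bounds $\mathsf K_{\nu_i}(X_i\otimes\cdot)\le16C\|X_i\|_2^2\|\cdot\|_2^2$ are inequalities between positive operators, so they can be tensored. The case of a product map is symmetric.

Suppose each $\mathcal T_i$ preserves the trace, and choose the basis on $E_i$ to contain $e_0=(\omega^{E_i})^{1/2}$. On that factor $Y_0=I/|A_i|$, and all other $Y_{\beta_i}$ are traceless. By (3), only $S=\{i:\beta_i\ne0\}$ contributes to the inner sum in (5), so there are no cross terms. $\square$

The entanglement transmission code of [1] applies decoupling to a product state, and its entanglement generation code uses a product map. By Fact 2.6, $O(d^2\log^6d)$ unitaries per sender therefore give the decoupling estimates for both, up to constants.

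## 4 The Limits of the Multi-Sender Decoupling Theorem

### 4.1 A Warm-Up: The Trade-Off for Two Senders

Our examples are built from random vectors. The following lemma turns them into ensembles of unitaries.

**Lemma 4.1.** Let $v\in\mathbb C^q\otimes\mathbb C^q$ be isotropic, with $\|v\|^2\le d$ always, and let $d\ge2q$. There is a 1-design $\nu$ on $\mathbb U(d)$ whose Choi vector has component $v$ in $\mathbb C^q\otimes\mathbb C^q\subseteq\mathbb C^d\otimes\mathbb C^d$, and such that

$$\mathsf K_\nu\le O(1)\,\mathsf I+\mathsf K_v\circ(\Psi\otimes\Psi)$$

for a linear map $\Psi:\mathcal M_d\to\mathcal M_q$ with $\|\Psi\|^2\le2$.

**Proof.** The matrix $G_{ba}:=v_{ab}/\sqrt d$ is a contraction, so it is the top left corner of some unitary $U_0\in\mathbb U(d)$. Let $\nu$ be the law of $U=(I_q\oplus V)U_0(I_q\oplus W)$, where $V,W$ are independent Haar unitaries in $\mathbb U(d-q)$. The corner of $U$ is still $G$.

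For $X\in\mathcal M_d$ in block form, put

$$\tau(X):=\frac{\operatorname{Tr}X_{22}}{d-q},\qquad \Psi(X):=X_{11}-\tau(X)I_q.$$

Then $\|\Psi\|^2\le1+q/(d-q)\le2$. Averaging $X$ over conjugation by $I_q\oplus V$ preserves its trace and gives $(\Psi(X)\oplus0)+\tau(X)I_d$. Let $f:=\langle u|Z|u\rangle$. By (3),

$$\mathbb E[f\mid v]-\operatorname{Tr}Z=\langle v|Z'|v\rangle-\operatorname{Tr}Z',\qquad Z':=(\Psi\otimes\Psi)Z .$$

The right side has mean zero, so $\nu$ is a 1-design. Moreover $\mathsf K_\nu(Z)=\mathsf K_v(Z')+\mathbb E\operatorname{Var}(f\mid v)$.

A change of size $\delta$ in $V$ or $W$ moves $u$ by at most $\sqrt d\,\delta$. Thus $\|\nabla f\|^2\le O(d)(\|Zu\|^2+\|Z^\dagger u\|^2)$. Since $u$ is isotropic, this has mean $O(d)\|Z\|_2^2$. Fact 2.4 gives $\mathbb E\operatorname{Var}(f\mid v)=O(\|Z\|_2^2)$. $\square$

**Theorem 4.2.**

(a) Let $\nu$ be a $C$-decoupling ensemble supported on $N$ unitaries in $\mathbb U(d)$, with $\mathbb E|u\rangle\langle u|\le2I$. There are an $O(C)$-decoupling 1-design $\nu'$ in dimension $O(d^4\log d)$ and a scalar instance on which the pair $(\nu,\nu')$ has

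$$(\mathbb E\,\mathrm{err})^2\ge\Omega\Big(\frac{d^4}{N\log d}\Big)\sum_{S\ne\emptyset}2^{-\Delta_S}.$$

(b) Let $d$ be large and $d^2\log^7d\le N\le d^4$. There is a $\nu$ as in (a), with $C=2$, such that for every $C'$-decoupling ensemble $\nu'$ and every instance,

$$\mathbb E\,\mathrm{err}^2\le O\Big(\frac{C'd^4\log d}{N}\Big)\sum_{S\ne\emptyset}2^{-\Delta_S}.$$

**Proof.** (a) Put $n=d^2$. Let $u_s$ be the Choi vectors of $\nu$, let $p_s$ be their probabilities, and let $\Theta_s:=|u_s\rangle\langle u_s|-I$.

*The partner.* For independent uniform signs $\xi_s$, define

$$H:=\sum_s\sqrt{p_s}\,\xi_s\Theta_s,\qquad c:=\big\lceil\sqrt{4n\ln(8n)}\,\big\rceil .$$

We have $\sum_sp_s\Theta_s^2=(n-2)\,\mathbb E|u\rangle\langle u|+I\le2nI$. By Fact 2.5(a), $\|H\|\le c$ with probability at least $3/4$. Let $H'$ equal $H$ on this event and $0$ otherwise. By symmetry $\mathbb EH'=0$.

On $(\mathbb C^d\otimes\mathbb C^c)^{\otimes2}$ define

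$$\Lambda:=(I+H'^T/c)\otimes I_{c^2},\qquad v:=\Lambda^{1/2}\phi,$$

where $\phi$ is a vector of independent uniform phases. Since $0\le\Lambda\le2I$ and $\mathbb E\Lambda=I$, the vector $v$ is isotropic and $\|v\|^2\le2d^2c^2$. Writing $Z_0:=(\operatorname{Tr}_c\otimes\operatorname{Tr}_c)Z$, Fact 2.8 gives

$$\mathsf K_v(Z)\le4\|Z\|_2^2+c^{-2}\,\mathbb E\big|\operatorname{Tr}[HZ_0^T]\big|^2=4\|Z\|_2^2+c^{-2}\,\mathsf K_\nu(Z_0^T).$$

By (2) and Corollary 3.2, $h(\mathsf K_v)\le4+16C$. Apply Lemma 4.1 in dimension $2d^2c^2$ to obtain $\nu'$. It is $O(C)$-decoupling by Lemma 3.1.

*The instance.* Take $X=Y=\Phi_d\otimes I_c/c$, where $\Phi_d$ joins the first sender to the factor $\mathbb C^d$ in the partner's corner. The three values of $2^{-\Delta_S}$ are $d^{-2}$, $(dc)^{-2}$ and $c^{-2}$. Their sum is at most $3/d^2$.

Given $s$ and $\xi$, the average of the output over $\phi$ is $1+\langle u_s|H'|u_s\rangle/(nc)$. For fixed $s$, the variable $g:=\langle u_s|H|u_s\rangle$ is a Rademacher sum in which $\xi_s$ has coefficient $\sqrt{p_s}\,n(n-1)$. Khintchine's inequality gives $\mathbb E|g|\ge(\mathbb Eg^2/2)^{1/2}$. By Cauchy–Schwarz, the event $\|H\|>c$ contributes at most $\frac12(\mathbb Eg^2)^{1/2}$ to $\mathbb E|g|$. Since $2^{-1/2}-\frac12>\frac15$, Jensen's inequality yields

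$$\mathbb E\,\mathrm{err}\ge\frac{n-1}{5c}\sum_sp_s^{3/2}\ge\frac{n-1}{5c\sqrt N}=\Omega\Big(\frac d{\sqrt{N\log d}}\Big).$$

(b) Let $\nu$ be uniform on $N$ independent Haar unitaries. By Fact 2.6, $h(\mathsf K_\nu)\le2$ with probability at least $1/2$, and then $\nu$ is 2-decoupling.

The average of $|u_s\rangle\langle u_s|$ is a sum of terms of norm $d^2/N$, with mean $I$. The form $\mathsf K_\nu$ is a sum of terms of norm at most $d^4/N$, with mean at most $\frac43\mathsf I$. By Fact 2.5(b), with probability $1-o(1)$,

$$\frac1N\sum_s|u_s\rangle\langle u_s|\le2I\qquad\text{and}\qquad\mathsf K_\nu\le O(d^4\log d/N)\,\mathsf I .$$

Fix a choice with all three properties. By (2) and Corollary 3.2, $h(\mathsf K_\nu\otimes\mathsf K_{\nu'})=O(C'd^4\log d/N)$. The first part of Lemma 3.1 finishes the proof. $\square$

### 4.2 The Hierarchy for Multiple Senders

We arrange the senders in a star. Each of the first $k-1$ senders picks a vector from one of $M$ orthogonal subspaces. The last sender picks a vector orthogonal to most combinations of their choices. To hide this correlation from every proper subset of senders, we need subspaces that product operators can barely distinguish.

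Let $\Pi_1,\dots,\Pi_M$ be orthogonal projectors of equal rank on $\mathbb C^q\otimes\mathbb C^q$ that sum to $I$. Put $n=q^2$ and $Z^\circ:=Z-(\operatorname{Tr}Z/n)I$. Define two forms,

$$\mathsf B(Z):=M\sum_x\big|\operatorname{Tr}[(\Pi_x-I/M)Z]\big|^2,\qquad\mathsf P(Z):=M\sum_x\|\Pi_xZ^\circ\Pi_x\|_2^2 .$$

**Lemma 4.3.** There are absolute constants $\kappa\ge1$ and $M_0$ with the following property. For integers $M\ge M_0$, $s\ge1$ and $q=(Ms^2)^5$, the projectors can be chosen so that:

(a) $h((\mathsf B+\mathsf P)\otimes\mathsf F)\le\kappa\,h(\mathsf F)$ for every form $\mathsf F$ whose left and right spaces have dimension at most $s$;

(b) $h(\mathsf B\otimes\mathsf F)\le\kappa M\,h(\mathsf F)$ for every form $\mathsf F$.

**Proof.** Partition $[n]$ into $M$ equal classes. Let $x(a)$ be the class of $a$, and let $D_x$ be the coordinate projector of class $x$. Take $\Pi_x=WD_xW^\dagger$ for a Haar unitary $W\in\mathbb U(n)$.

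For an operator $Q$ on $\mathbb C^q\otimes\mathbb C^q$, let $\mathcal R(Q)\in\mathcal M_n$ be the matrix of the bilinear form $(X,Y)\mapsto\operatorname{Tr}[Q(X\otimes Y)]$. It rearranges the entries of $Q$, so $\|\mathcal R(Q)\|\le\|Q\|_2$. Regarding a vector $w$ as a $q\times q$ matrix, we have $\mathcal R(|w\rangle\langle w|)=\bar w\otimes w$. Put $\Xi_x:=\sqrt M\,\mathcal R(\Pi_x-I/M)$.

**Bounding $\mathsf B$.** We claim that, with probability at least $3/4$,

$$\Big\|\sum_x\Xi_x\otimes B_x\Big\|\le O(1)\Big(\sum_x\|B_x\|^2\Big)^{1/2}\quad\text{for all }B_1,\dots,B_M\in\mathcal M_s. \tag{6}$$

Fix a tuple with $\sum_x\|B_x\|^2\le1$. Put $\tilde B_x:=B_x-\frac1M\sum_yB_y$, so that $\sum_x\|\tilde B_x\|^2\le4$. For any $G\in\mathcal M_n$ with columns $g_a$, define

$$Q(G):=\sqrt M\sum_x\mathcal R\big(G(D_x-I/M)G^\dagger\big)\otimes B_x=\sqrt M\sum_a\bar g_a\otimes g_a\otimes\tilde B_{x(a)}.$$

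The matrix in (6) is $Q(W)$.

We bound its mean norm by a Gaussian comparison that we take from Pisier [17]. Let $G$ have independent complex Gaussian entries of variance $1/n$. Then $G=W|G|$, with $W$ Haar and independent of $|G|$. By unitary invariance, $\mathbb E\big[|G|D|G|\big]=\gamma D$ for every traceless $D$, where

$$(n^2-1)\gamma+1=\mathbb E(\operatorname{Tr}|G|)^2.$$

Since $\mathbb E\operatorname{Tr}|G|^2=n$ and $\mathbb E\operatorname{Tr}|G|^4=2n$, Hölder's inequality gives $\mathbb E\operatorname{Tr}|G|\ge n/\sqrt2$. Hence $\gamma\ge1/3$. As $\mathbb E[Q(G)\mid W]=\gamma Q(W)$, we obtain $\mathbb E\|Q(W)\|\le3\,\mathbb E\|Q(G)\|$.

Let $G'$ be an independent copy of $G$. Since $\mathbb EQ(G)=0$, we have $\mathbb E\|Q(G)\|\le\mathbb E\|Q(G)-Q(G')\|$. Replacing $G$ and $G'$ by $(G\pm G')/\sqrt2$ gives

$$\mathbb E\|Q(G)\|\le2\sqrt M\;\mathbb E\Big\|\sum_a\bar g_a\otimes g_a'\otimes\tilde B_{x(a)}\Big\|.$$

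Apply Fact 2.7 conditionally on $G'$, with $r=qs$, and use $\mathbb E\|g_a'\|^2=O(1/q)$ for the operator norm. The right side is then at most

$$O\Big(\sqrt M\cdot q^{-1/2}\cdot\sqrt{\tfrac{n}{Mq}}\Big)=O(1).$$

Next, $\sum_x\|WD_xW^\dagger-W'D_xW'^\dagger\|_2^2\le4\|W-W'\|_2^2$ for unitaries $W,W'$. So $\|Q(W)\|$ is $2\sqrt M$-Lipschitz. By Fact 2.4, it exceeds its mean by $1$ with probability at most $4e^{-\Omega(n/M)}$. The unit ball of the norm $(\sum_x\|B_x\|^2)^{1/2}$ has a $\frac12$-net of size at most $5^{2Ms^2}$. Since $n=(Ms^2)^{10}$, a union bound proves (6).

Any form can be written as $\mathsf F(X\otimes Y)=\sum_y|X^TF_yY|^2$, with $X,Y$ regarded as vectors. Then

$$h(\mathsf F)=\max_{\|z\|=1}\Big\|\sum_yz_yF_y\Big\|^2,\qquad h(\mathsf B\otimes\mathsf F)=\max_{\|z\|=1}\Big\|\sum_x\Xi_x\otimes\sum_yz_{xy}F_y\Big\|^2 .$$

In dimension at most $s$, (6) therefore gives $h(\mathsf B\otimes\mathsf F)=O(h(\mathsf F))$. It also gives $\|\Xi_x\|=O(1)$. In any dimension, the triangle inequality and Cauchy–Schwarz then prove (b).

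**Bounding $\mathsf P$.** Let $V_j:=\sum_xe^{2\pi\mathrm ijx/M}\Pi_x$ and

$$p_j(Z,Z'):=\operatorname{Tr}[Z^{\circ\dagger}V_jZ'^\circ V_j^\dagger]=\operatorname{Tr}[Z^\dagger V_jZ'V_j^\dagger]-\overline{\operatorname{Tr}Z}\operatorname{Tr}Z'/n .$$

Then $\mathsf P(Z)=\|Z^\circ\|_2^2+\sum_{j=1}^{M-1}p_j(Z,Z)$. We claim that, with probability at least $3/4$,

$$|p_j(X_1\otimes X_2,X_3\otimes X_4)|\le q^{-1/5}\prod_{l=1}^4\|X_l\|_2\quad\text{for all }1\le j<M\text{ and all }X_l\in\mathcal M_q. \tag{7}$$

Suppose $\|Z\|_2,\|Z'\|_2\le1$. Since $\operatorname{Tr}V_j=0$, unitary invariance gives $\mathbb E[V_jZ'^\circ V_j^\dagger]=-Z'^\circ/(n^2-1)$. Hence $|\mathbb Ep_j|\le1/(n^2-1)$. The second expression for $p_j$ shows that it is $4\min(\|Z\|,\|Z'\|)$-Lipschitz in $W$.

Let $r=\lceil\sqrt q\,\rceil$. Inside the Hilbert–Schmidt unit ball, call a matrix *thin* if it has rank at most $r$, and *flat* if its operator norm is at most $r^{-1/2}$. By the singular value decomposition, every matrix in the ball is a thin matrix plus a flat one. The two sets contain $1/q$-nets of sizes $e^{O(qr\log q)}$ and $e^{O(n\log q)}$ respectively. Apply Fact 2.4 with a union bound over $j$ and over quadruples of net points.

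- If all four matrices are thin, the Lipschitz constant is at most $4$. All deviations are $O(\sqrt{r\log q/q})$.
- If one is flat, the Lipschitz constant is at most $4r^{-1/2}$. All deviations are $O(\sqrt{\log q/r})$.

Passing from the nets to the full sets costs $O(1/q)$, because $|p_j(Z,Z')|\le\|Z\|_2\|Z'\|_2$. Adding the sixteen combinations of thin and flat parts gives $O(q^{-1/4}\sqrt{\log q})$. This proves (7) when $M_0$ is large.

Fix $W$ satisfying (6) and (7). Let $X=\sum_\alpha X_\alpha\otimes e_\alpha$ and $Y=\sum_\beta Y_\beta\otimes e_\beta$ be unit vectors, expanded in orthonormal bases of the two spaces of $\mathsf F$. Both $\sum_\alpha\|X_\alpha\|_2$ and $\sum_\beta\|Y_\beta\|_2$ are at most $\sqrt s$. By positivity, every matrix entry of $\mathsf F$ in the product basis has modulus at most $h(\mathsf F)$. So (2) and (7) give

$$(\mathsf P\otimes\mathsf F)(X\otimes Y)\le h(\mathsf F)+Mq^{-1/5}s^2\,h(\mathsf F)=2h(\mathsf F).$$

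This completes the proof of (a). $\square$

Let $\bar{\mathsf B}$ be the form defined by the conjugate projectors $\bar\Pi_x$. Complex conjugation preserves $h$, so $\bar{\mathsf B}$ obeys the same bounds as $\mathsf B$.

**Theorem 4.4 (Strict hierarchy).** For every $k\ge2$ there is $\alpha_k>0$ such that the following holds. For every $0<\epsilon<1$ and all sufficiently large $d$, there are 1-designs $\nu_1,\dots,\nu_k$ on $\mathbb U(d)$ with these properties.

1. Omitting any one of them leaves a $C$-decoupling tuple, with $C=2^{O(k)}/\epsilon$.
2. On a scalar instance with $\Delta_S\ge\alpha_k\log d$ for all nonempty $S\subseteq[k]$, the full tuple has $\mathbb E\,\mathrm{err}\ge2-\epsilon$.

**Proof.** Let $L=\lceil2/\epsilon\rceil$, let $M$ be a multiple of $L$, and let $c=\lfloor\sqrt M\rfloor$. For $i<k$ define recursively

$$s_i:=\prod_{j<i}q_j^2,\qquad q_i:=(Ms_i^2)^5,$$

and put $q_k:=c\,q_1\cdots q_{k-1}$. Then $q_k^2\le M^{b}$ for an exponent $b$ depending only on $k$. Choose $M$ to be the largest multiple of $L$ with $M^b\le d$.

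For $i<k$, Lemma 4.3 with $s=s_i$ gives projectors $\Pi^i_x$ and forms $\mathsf B_i,\mathsf P_i$. Let $(w^i_a)_a$ be an orthonormal basis with $w^i_a$ in the range of $\Pi^i_{x(a)}$. All phases $\phi$ below are independent and uniform.

**The first $k-1$ senders.** Sender $i$ picks $x_i\in[M]$ uniformly and sets

$$v_i:=\sqrt M\sum_{a:\,x(a)=x_i}\phi^i_a\,w^i_a .$$

Given $x_i$, the mean of $|v_i\rangle\langle v_i|$ is $M\Pi^i_{x_i}$. So $v_i$ is isotropic, and $\|v_i\|^2=q_i^2$. Condition on $x_i$ and use Fact 2.8. Since $Z$ and $Z^\circ$ have the same off-diagonal entries,

$$\mathsf K_{v_i}\le\mathsf B_i+\mathsf P_i. \tag{8}$$

**The last sender.** Sender $k$ picks independent colourings $\chi_i:[M]\to\mathbb Z_L$ for $i<k$, each uniform among those that use every colour $M/L$ times. For $y\in[M]^{k-1}$, put $\ell(y)=L$ if $\sum_i\chi_i(y_i)=0$, and $\ell(y)=0$ otherwise.

Identify $\mathbb C^{q_k}$ with $\mathbb C^{q_1}\otimes\dots\otimes\mathbb C^{q_{k-1}}\otimes\mathbb C^c$. With $(e_\mu)$ an orthonormal basis of $\mathbb C^c\otimes\mathbb C^c$, set

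$$v_k:=\sum_{a_1,\dots,a_{k-1},\mu}\sqrt{\ell\big(x(a_1),\dots,x(a_{k-1})\big)}\;\phi_{a,\mu}\;\bar w^1_{a_1}\otimes\dots\otimes\bar w^{k-1}_{a_{k-1}}\otimes e_\mu .$$

The function $\ell$ has average $1$ on every axis-parallel line, and $\mathbb E\,\ell(y)=1$ for every $y$. Thus $\|v_k\|^2=q_k^2$ and $v_k$ is isotropic.

Condition on the colourings. By Fact 2.8 and $\ell\le L$, the conditional variance of $\langle v_k|Z|v_k\rangle$ has mean at most $L\|Z\|_2^2$. The conditional mean differs from $\operatorname{Tr}Z$ by $\sum_y(\ell(y)-1)z(y)$, where

$$z(y):=\operatorname{Tr}\Big[Z_0\bigotimes_{i<k}\bar\Pi^i_{y_i}\Big],\qquad Z_0:=(\operatorname{Tr}_c\otimes\operatorname{Tr}_c)Z.$$

The vector $\ell-1$ has squared norm $(L-1)M^{k-1}$. It lies in the space $\mathcal V$ of functions that sum to zero on every axis-parallel line. This space is an irreducible representation of the product of $k-1$ symmetric groups on $[M]$, and the law of $\ell$ is invariant under that group. By Schur's lemma, the covariance of $\ell-1$ is $(L-1)(\frac M{M-1})^{k-1}$ times the projector onto $\mathcal V$.

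Projecting $z$ onto $\mathcal V$ replaces each $\bar\Pi^i_{y_i}$ by $\bar\Pi^i_{y_i}-I/M$. Therefore

$$\mathsf K_{v_k}(Z)\le L\|Z\|_2^2+\frac L{(M-1)^{k-1}}\Big(\bigotimes_{i<k}\bar{\mathsf B}_i\Big)(Z_0). \tag{9}$$

**Proper subsets decouple.** Consider a tensor product containing at most one form for each index $i<k$, that form being $\mathsf K_{v_i}$ or $\bar{\mathsf B}_i$. Remove the factors in decreasing order of $i$. When factor $i$ is removed, the remaining left and right spaces have dimension at most $s_i$. By (8) and Lemma 4.3(a), every such product has $h\le\kappa^k$. This covers all sets of senders that do not contain $k$.

Now let $S=J\cup\{k\}$ with $J\subsetneq[k-1]$. In the second term of (9), remove $\bar{\mathsf B}_i$ for each $i\in J$ using Lemma 4.3(b). What remains has one form per index. With (2), we get

$$h\Big(\bigotimes_{i\in S}\mathsf K_{v_i}\Big)\le L\kappa^k+\frac{Lc^2}{(M-1)^{k-1}}(\kappa M)^{|J|}\kappa^k\le2^{O(k)}L,$$

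because $c^2\le M$ and $|J|\le k-2$.

Let $\nu_i$ be the 1-design on $\mathbb U(d)$ that Lemma 4.1 associates with $v_i$. Expand the tensor product of the bounds in that lemma and use (2). This gives $h_S\le2^{O(k)}L$ for every proper subset $S$. Property 1 follows from Lemma 3.1.

**All $k$ senders fail.** Take

$$X=Y=\Phi_{q_1}\otimes\dots\otimes\Phi_{q_{k-1}}\otimes I_c/c,$$

where $\Phi_{q_i}$ joins the corner of sender $i$ to the $i$-th factor in the corner of sender $k$. A marginal that includes sender $k$ has the tensor factor $I_c/c$. Any other nonempty marginal is maximally mixed on a space of dimension at least $q_1\ge c$. Hence, for large $d$,

$$\Delta_S\ge2\log c\ge\frac{\log d}{2b}.$$

The output is $f=\langle v|X\otimes Y|v\rangle\ge0$, where $v=\bigotimes_iv_i$. Independence and isotropy give $\mathbb Ef=1$.

The two copies of $\Phi_{q_i}$ contract $w^i_a$ with $\bar w^i_{a'}$ to the number $\delta_{aa'}/q_i$. So only the components of $v_k$ in the classes $(x_1,\dots,x_{k-1})$ contribute to $f$. These vanish when $\ell(x_1,\dots,x_{k-1})=0$, which has probability $1-1/L$. Consequently

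$$\mathbb E\,\mathrm{err}=\mathbb E|f-1|=2\,\mathbb E(1-f)_+\ge2(1-1/L)\ge2-\epsilon.\qquad\square$$

**Remark 4.5.** All marginals in this instance have flat spectrum. Property 2 is therefore unchanged if $H_2$ is replaced by the min-entropy.

## 5 Trace Preserving Channels

We now let all senders sample independently from one ensemble. If the ensemble is small, some senders will draw the same unitary. The instance below makes such a coincidence visible for any pair within a group of order $d$ senders, at a small entropic cost.

**Theorem 5.1.** For every $C\ge1$ and $0<\epsilon<1$ there is $\gamma>0$ such that the following holds for all large $d$. There are $k=\Theta(\epsilon d^2/C)$, a state $\rho$ on $(\mathbb C^d)^{\otimes k}$ with trivial reference, and a trace preserving channel $\mathcal T$ with

$$\sum_{S\ne\emptyset}C^{|S|}2^{-\Delta_S}\le\epsilon .$$

Yet $\mathbb E\,\mathrm{err}\ge2-\epsilon$ whenever the senders sample independently from a common ensemble supported on at most $\gamma d^3$ unitaries.

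**Proof.** Let $m=\lfloor d/\sqrt{2C}\rfloor$ and $g=\lfloor\epsilon d^2/(4Cm)\rfloor$. Split $k=gm$ senders into $g$ groups of size $m$. Both $\rho$ and $\mathcal T$ are products over the groups. On each group, the state is the normalised projector onto the symmetric subspace, and the channel is the twirl

$$\mathcal W_m(\sigma):=\int V^{\otimes m}\sigma\,(V^\dagger)^{\otimes m}\,dV .$$

Thus $\omega^E$ is maximally mixed.

*The entropies.* Take $j$ senders from one group. Their marginal is the normalised symmetric projector, whose purity is $\binom{d+j-1}j^{-1}\le j!/d^j$.

The corresponding marginal of $\omega$ is the Choi state of $\mathcal W_j$, tensored with maximally mixed outputs. The map $\mathcal W_j$ is the orthogonal projection onto the span of the $j!$ permutation operators. Its Choi state therefore has purity at most $j!/d^{2j}$, and $2^{-H_2(A_S'|E)}\le j!/d^j$.

The sum over all subsets of one group, including the empty set, is at most

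$$\sum_{j=0}^m\binom mjC^j\frac{(j!)^2}{d^{2j}}\le1+\frac{Cm}{d^2}\sum_{j\ge1}\Big(\frac{Cm^2}{d^2}\Big)^{j-1}\le1+\frac{2Cm}{d^2}.$$

Entropies add across groups. So the sum over all nonempty $S$ is at most $e^{2Ck/d^2}-1\le e^{\epsilon/2}-1\le\epsilon$.

*The error.* Put $N=\lfloor\gamma d^3\rfloor$. Among distributions on $N$ points, the uniform one maximises the probability that $m$ samples are distinct. Hence, for large $d$, a given group contains two equal unitaries with probability at least

$$1-e^{-m(m-1)/2N}\ge\frac{m(m-1)}{4N}.$$

The number of such groups is binomial with mean $\Omega(\epsilon/(C^{3/2}\gamma))$. Fix $t$ with $(3/4)^t\le\epsilon/4$. For small enough $\gamma$, there are at least $t$ such groups with probability at least $1-\epsilon/4$.

On this event, choose a pair of senders with equal unitaries in each of $t$ groups. Let $P$ be the product of the projectors onto the symmetric subspaces of these pairs. The state $\rho$ is supported in the range of $P$. The projector $P$ commutes with the senders' unitaries and with the unitaries in the twirls. So $P$ has expectation $1$ in the output state. In $\omega^E$ it has expectation $(\frac{d+1}{2d})^t\le\epsilon/4$. Therefore

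$$\mathbb E\,\mathrm{err}\ge2(1-\epsilon/4)^2\ge2-\epsilon.\qquad\square$$

By Corollary 3.2 and Fact 2.6, $O(d^2\log^6d)$ unitaries give (1) for every $k$ when the channel is a product over the senders. The larger requirement in Theorem 5.1 is thus caused by the channel acting jointly on them.

**Remark 5.2.** Subsampling, in the spirit of [18], shows that $O(d^4\log d)$ unitaries suffice for (1) with $C=3$ and every $k$. Take the products $PU_s$, where $P$ ranges over the $d^2$ Weyl operators and the $U_s$ are $N_0$ Haar samples. This ensemble is a 1-design. Averaging over $P$ makes $\mathsf K_\nu$ block diagonal in the Weyl basis of the right space. Each block is a sum of $N_0$ independent terms of norm at most $d^2/N_0$, with mean at most $\frac43I$. For a suitable $N_0=O(d^2\log d)$, Fact 2.5(b) and a union bound give $\mathsf K_\nu\le3\,\mathsf I$ with positive probability. Lemma 3.1 then applies.

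## 6 Conclusion and Open Problems

The decoupling estimates behind the QMAC codes of [1] follow from the single sender theorem and need only $d^2\,\mathrm{polylog}\,d$ unitaries. For general instances, the $k$-sender inequality is a strictly stronger property of the ensembles than all its $(k-1)$-sender cases together.

Three questions remain open.

1. For a common ensemble and arbitrarily many senders, the least size lies between $\Omega(d^3)$ and $O(d^4\log d)$. We have not determined the exponent.
2. Our lower bounds do not cover a fixed number of senders whose small ensembles are designed together. We do not know whether $d^2\,\mathrm{polylog}\,d$ unitaries each can suffice in that setting.
3. We do not know whether Theorem 4.4 holds with a trace preserving map.
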